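# Testing Polytopes with Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding, from random labeled examples, whether a classification rule is an intersection of $k$ halfspaces in $\mathbb R^d$ or is far from every such rule, when the input distribution is arbitrary and unknown. It has been open whether this takes fewer examples than learning the rule. We show that the answer depends on the dimension. For $8\le d\le 2^{\sqrt k}$, testing to a small constant accuracy takes $\Theta(dk\log k)$ examples, the same as learning. The previous lower bound was $\Omega(dk/\log(dk))$. In dimensions four to seven, testing and learning agree up to a factor $\log\log k$. In dimensions two and three, we give a tester that uses $O(k\sqrt{\log\log k/\log k})$ examples, a vanishing fraction of what a learner needs.

## 1 Introduction

In quality control, credit screening and similar applications, an item is accepted when it passes each of a list of linear checks. The acceptance region is then a polytope. Labels in these applications are costly. Before paying for enough data to fit a polytope with $k$ facets, one would like to know whether any such polytope fits.

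Goldreich, Goldwasser and Ron [17] formalized questions of this kind as distribution-free, sample-based property testing. They observed that a proper learner yields a tester, and asked when one can do better. For intersections of $k$ halfspaces, Blais, Ferreira Pinto and Harms [3] proved a lower bound of $\Omega(dk/\log(dk))$. This is one logarithmic factor below the cost of learning in dimensions two and three, and two such factors below it in higher dimensions. It leaves open in every dimension whether testing is cheaper than learning (see also [14]).

The table compares the bounds for a small constant accuracy.

| Dimension | Learning | Testing, from [3] | Testing, this paper |
|---|---|---|---|
| $d=2,3$ | $\Theta(k)$ | $\Omega(k/\log k)$ | $O(k\sqrt{\log\log k/\log k})$ |
| $4\le d\le7$ | $\Theta(k\log k)$ | $\Omega(k/\log k)$ | $\Omega(k\log k/\log\log k)$ |
| $8\le d\le2^{\sqrt k}$ | $\Theta(dk\log k)$ | $\Omega(dk/\log(dk))$ | $\Theta(dk\log k)$ |

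Our contributions are as follows. In Section 3 we prove the lower bounds, which allow two-sided error and unlimited computation. We build a covering problem with budget $k$ whose solvability cannot be detected from a small constant fraction of its constraints. We then make the same $k$ halfspaces solve about $d\log k$ independent problems of this kind at once. In Section 4 we give the tester for $d\le3$. It learns a partition of space into cells that can be fitted separately, and estimates the total cost of fitting them by extrapolating to a larger sample than it has. The extrapolation lemma is proved in the supplement (Section 6).

## 2 Related Work

The closest work is [3], whose lower bounds come from a reduction from support-size estimation. Ferreira Pinto and Harms [14] recovered these bounds through distribution testing under the parity trace. Support size can itself be tested with a logarithmic saving over learning [15, 18, 25], so a reduction from that problem loses a logarithm. For a single halfspace, Chen, Ferreira Pinto, Harms, Patel and Servedio [8] recently showed that testing is as hard as learning. Our concern is the dependence on $k$, where both outcomes occur.

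Much smaller samples or query budgets suffice when the distribution is known or unlabeled data is free. Examples are unions of intervals [1, 4] and intersections of halfspaces under the Gaussian measure [10]. Blum and Hu [4] also split their problem into parts and combine the local costs. In our setting the parts must be found from fewer than $k$ points, and the tester cannot request more labels in a chosen part.

Our lower bound uses three known tools. Sparse linear systems whose small subsystems are independent go back to Gallager [16], and were applied to testing in [2, 6]. Chan and Grant [7] encoded hard covering problems using two linear orders. Boxes defined by leading digits, and their conversion to halfspaces, underlie the lower bounds for $\epsilon$-nets [20, 24] and for the VC dimension of polytopes [9]. Large VC dimension alone does not make testing hard [17]. We need to impose hidden global constraints on all $\Theta(dk\log k)$ degrees of freedom, in a way that is robust to misclassified points.

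Our tester uses planar separators [21], which also underlie approximation schemes for geometric covering [22]. Its last step adapts the Good–Toulmin estimator [19] and its smoothed versions [13, 23] from counting species to general local costs.

## 3 Framework and Theoretical Analysis

Write $[q]=\{1,\dots,q\}$. A *cut* is an open halfspace of $\mathbb R^d$. Let $\mathcal P_k$ be the family of sets obtained by removing at most $k$ cuts from $\mathbb R^d$. We call these sets polytopes, whether bounded or not.

An instance consists of a distribution $D$ on $\mathbb R^d$ and a measurable $f:\mathbb R^d\to\{0,1\}$. Points labeled $1$ are *positive*, and the others are *negative*. Put
$$\operatorname{err}(P)=\Pr_{x\sim D}[\mathbf 1_P(x)\ne f(x)].$$
The instance is *$\epsilon$-far* if $\operatorname{err}(P)\ge\epsilon$ for all $P\in\mathcal P_k$.

A tester receives independent examples $(x,f(x))$ with $x\sim D$. With probability at least $2/3$, it must accept if $f=\mathbf 1_P$ for some $P\in\mathcal P_k$, and reject if the instance is $\epsilon$-far. Let $m^*(d,k,\epsilon)$ be the least number of examples for which a tester exists.

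The VC dimension of $\mathcal P_k$ is $\Theta(k)$ for $d=2,3$ [12] and $\Theta(dk\log k)$ for $d\ge4$ [5, 9]. For fixed small $\epsilon$, this is the order of the sample complexity of learning [5], and it is an upper bound on the order of $m^*$ [17].

**Theorem 1.** *Let $\epsilon_0=10^{-6}$. There are absolute constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $0<\epsilon\le\epsilon_0$,*
$$m^*(d,k,\epsilon)\ge \frac{c\,dk\log k}{\epsilon}\qquad\text{if }8\le d\le2^{\sqrt k},$$
$$m^*(d,k,\epsilon)\ge \frac{c\,k\log k}{\epsilon\log\log k}\qquad\text{if }4\le d\le7 .$$

*Proof.* We pass from linear equations to a hitting set problem, then to stabbing boxes, and finally to polytopes. The construction has integer parameters $N$ and $L$, chosen in Step 6.

**Step 1: Linear equations.** Let $\delta=10^{-4}$. There is a $6N\times3N$ matrix $A$ over $\mathbb F_2$, with three ones per row and six per column, in which every set of at most $\delta N$ rows is linearly independent.

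To see this, take three independent uniform partitions of the $6N$ rows into $N$ classes of size six, and let each class be a column. If $s$ rows sum to zero, then $s$ is even and the rows occupy at most $s/2$ classes of each partition. For fixed rows and one partition, this has probability at most
$$\binom N{s/2}\Big(\frac s{2N}\Big)^s\le\Big(\frac{es}{2N}\Big)^{s/2}.$$
The probability that some nonempty set of at most $\delta N$ rows sums to zero is therefore at most
$$\sum_{1\le s\le\delta N}\Big(\frac{6eN}s\Big)^s\Big(\frac{es}{2N}\Big)^{3s/2}\le\sum_{s\ge1}(26\sqrt\delta)^s<1 .$$

Fix such a matrix. Its range has at most $2^{3N}$ elements, and a Hamming ball of radius $N/2$ in $\mathbb F_2^{6N}$ has fewer than $2^{3N}$. So some $\beta^*$ is at distance more than $N/2$ from the range.

Call a right-hand side $\beta$ *solvable* if it lies in the range of $A$, and *shifted* if $\beta-\beta^*$ does. For shifted $\beta$, every assignment violates more than $N/2$ equations. For a uniformly random solvable $\beta$, any $\delta N$ or fewer coordinates are independent fair bits. The same holds for a uniformly random shifted $\beta$.

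**Step 2: A hitting set problem.** Each equation has eight potential clauses on its three variables. Its bit of $\beta$ selects the four whose conjunction expresses the equation. Each variable has 24 positive and 24 negative occurrences in potential clauses.

Let $Q=576N$. Divide the *slots* $1,\dots,Q$ into $3N$ consecutive *runs* of length 192, one for each variable. Within a run:

- give the negative occurrences the 24 slots congruent to $3$ modulo $4$ in the first half;
- give the positive occurrences the 24 slots congruent to $2$ modulo $4$ in the second half.

Identify a clause with its three slots. A *link* is a set of two consecutive slots in one run, and the links $\{2j-1,2j\}$ are called *pairs*. Let $\mathcal S(\beta)$ consist of all links and the selected clauses. It has three properties.

(H1) *For solvable $\beta$, some hitting set $U$ contains exactly one slot of each pair.* Take a solution, and use the even slots of true variables and the odd slots of false ones.

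(H2) *For shifted $\beta$, every hitting set $U$ has size at least $Q/2+N/12$.* Each run contains at least 96 slots of $U$. Suppose a run contains exactly 96, so one from each pair. If $U$ contains its slot $2j-1$, then $U$ omits $2j$, hence contains $2j+1$, and so on to the end of the run. Thus $U$ cannot contain both a negative and a positive occurrence of this variable.

Set a variable to true when $U$ contains one of its positive occurrences. Every equation whose three runs each contain exactly 96 slots of $U$ is then satisfied. More than $N/2$ equations fail, and each variable is in six equations. So more than $N/12$ runs contain an extra slot.

(H3) *Pairwise intersecting members of $\mathcal S(\beta)$ have a common slot.* Clauses are disjoint, so such a family has at most one clause. It has at most two links, which lie in one run and share a slot. A clause has at most one slot in that run, and this slot must belong to all the links in the family.

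**Step 3: Two layouts as boxes.** A *box* is a product of nonempty finite integer intervals. A layout has a rank $r$, a base $b$ and a set of *addresses* $W\subset\mathbb Z^{r-2}$. It places boxes in $\mathbb Z^{r-2}\times[b]^2$. A *filling* is a set
$$\{(w,y,\sigma_w(y)):w\in W,\ y\in[b]\},$$
where each $\sigma_w$ is a permutation of $[b]$. It has $F=b|W|$ points.

The *targets* are one box for each member of $\mathcal S(\beta)$, together with some *fillers*. Each clause target has at most four *forbidden boxes*. Two targets *clash* if they are disjoint, or if their intersection lies in a forbidden box of one of them.

*Layout I.* Let $r=2$ and $b=3Q/2$, with a single empty address. Choose a permutation $\pi$ of $[Q]$ that maps every potential clause to an interval.

- A link $S$ has target $S\times[Q]$.
- A clause $C$ has target $[Q]\times\pi(C)$. Its forbidden boxes are $J\times\pi(C)$, for the maximal intervals $J$ of $[Q]\setminus C$.
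- The fillers are $\{i\}\times[Q]$ and $[Q]\times\{i\}$, for $Q<i\le b$.

Given $U$ from (H1), take the points $(i,\pi(i))$ with $i\in U$. Match the $Q/2$ unused rows in $[Q]$ to the columns beyond $Q$, and the $Q/2$ unused columns in $[Q]$ to the rows beyond $Q$. This filling meets every target and no forbidden box.

Two disjoint links, or two distinct clauses, have disjoint targets. A link disjoint from a clause lies in one of that clause's intervals $J$. Hence disjoint members of $\mathcal S(\beta)$ have clashing targets.

*Layout II.* Let $r=4$, $b=2$ and $q=Q/2$. For a slot $i$, put $p(i)=\lceil i/2\rceil$. Put $\rho(i)=2$ if $i\equiv2,3\pmod4$, and $\rho(i)=1$ otherwise.

The map $i\mapsto(p(i),\rho(i))$ is a bijection onto $[q]\times[2]$. It sends each link $S$ onto the box $p(S)\times\rho(S)$, and each clause $C$ onto $p(C)\times\{2\}$. The sets $p(C)$ are thus disjoint. Choose a permutation $\pi$ of $[q]$ that maps each of them to an interval, and let $W=\{(j,\pi(j)):j\in[q]\}$.

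- A link $S$ has target $p(S)\times[q]\times\{1\}\times\rho(S)$.
- A clause $C$ has target $[q]\times\pi(p(C))\times\{1\}\times\{2\}$. Its forbidden boxes are $J\times\pi(p(C))\times[2]^2$, for the maximal intervals $J$ of $[q]\setminus p(C)$.
- The fillers are $\{j\}\times[q]\times\{2\}\times[2]$, for $j\in[q]$.

Given $U$ from (H1), set $\sigma_w(1)=\rho(i)$ for each $i\in U$, where $w=(p(i),\pi(p(i)))$. This filling meets every target. No filling meets a forbidden box.

Again two disjoint links, or two distinct clauses, have disjoint targets. Let a link $S$ be disjoint from a clause $C$. If $2\notin\rho(S)$, their targets are disjoint. Otherwise $p(S)$ avoids $p(C)$, and the intersection of their targets lies in a forbidden box.

In both layouts there are $F-Q/2$ fillers, each disjoint from all other targets. By (H3), a clash-free class of targets is either a single filler or comes from sets with a common slot. Together with (H2), this gives the following.

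(B1) *For solvable $\beta$, some filling meets every target and no forbidden box.*

(B2) *For shifted $\beta$, every partition of the targets into clash-free classes has at least $F+N/12$ classes.*

(B3) *The number $T$ of targets is independent of $\beta$ and is at most $1200N$. The targets can be numbered so that each one, with its forbidden boxes, depends on at most one bit of $\beta$.*

**Step 4: Using the same points $L$ times.** Encode strings $x,y\in[b]^L$ by the integers
$$X=\sum_\ell x_\ell b^{L-\ell},\qquad Y=\sum_\ell y_\ell b^{\ell-1}.$$
A *switch at level $\ell$* is a value of $(x_1,\dots,x_{\ell-1},y_{\ell+1},\dots,y_L)$. Each of the $L$ levels has $b^{L-1}$ switches.

Give each switch its own right-hand side. Replace each of its boxes $B$ by the set of $(w,Y,X)$ whose digits agree with the switch and satisfy $(w,y_\ell,x_\ell)\in B$. This is a box in $\mathbb Z^r$, since the switch fixes leading digits of $X$ and $Y$, and $B$ restricts the next digits to intervals. Clashes are preserved. Targets of different switches at the same level are disjoint, so they also clash.

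Suppose every right-hand side is solvable. We claim that $Fb^{L-1}$ points meet all targets at all levels and avoid all forbidden boxes.

Fix a filling from (B1) for each switch. For each $(w,y)\in W\times[b]^L$, define $x_1,x_2,\dots$ in turn by $x_\ell=\sigma_w(y_\ell)$, using the filling of the switch $(x_{<\ell},y_{>\ell})$. For fixed $w$, each step
$$(x_{<\ell},y_{\ge\ell})\longmapsto(x_{\le\ell},y_{>\ell})$$
is a bijection of $[b]^L$. Hence, among the resulting points $(w,Y,X)$ that agree with a given switch, the triples $(w,y_\ell,x_\ell)$ form exactly the filling of that switch. The claim follows.

**Step 5: From boxes to cuts.** For a box $B=\prod_{j\le r}[l_j,u_j]$ and a point $t\in\mathbb Z^r$, define vectors in $\mathbb R^{2r}$ by
$$z(B)=(20^{l_j},20^{-u_j})_{j\le r},\qquad a(t)=(20^{-t_j},20^{t_j})_{j\le r}.$$
Then $\langle a(t),z(B)\rangle\le2r\le8$ if $t\in B$, and $\langle a(t),z(B)\rangle\ge20$ otherwise.

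Each target $B$ gives a negative point $z(B)$ and at most 16 positive points, its *guards*:

1. the points $\frac12z(B'')$, for the forbidden boxes $B''$ of $B$;
2. for each $j\le r$, the point equal to $\frac12(20^{u_j+1},20^{-u_j})$ in the $j$th pair of coordinates and zero elsewhere;
3. the points $\Lambda e_1,\dots,\Lambda e_{2r}$.

Here $\Lambda$ is fixed so large that $\Lambda\ge\|z(B)\|_1$ for every possible target, and $\Lambda a(t)_i\ge10$ for every $i$ and every $t$ in the finite grid of Step 4.

No guard equals a negative point. Guards of the first kind have coordinates that are not powers of 20, and the others have too few nonzero coordinates. If a grid point $t$ avoids all forbidden boxes, then $\langle a(t),g\rangle\ge10$ for every guard $g$. For the second kind, this holds because $t_j\le u_j$ or $t_j\ge u_j+1$.

Make $M=\lfloor d/(2r)\rfloor$ copies of this construction in disjoint groups of $2r$ coordinates of $\mathbb R^d$. Each copy has its own right-hand sides, and its points vanish outside its group. We claim:

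(G) *A cut containing $z(B)$ and $z(B')$, for clashing targets of one group, contains a guard of $B$ or of $B'$.*

Write the cut as $\{z:\langle v,z\rangle<\alpha\}$, and suppose it contains no guard of the third kind. Then $\Lambda v_i\ge\alpha$ on the group. If $\alpha\le0$, this gives $\langle v,z(B)\rangle\ge\alpha\|z(B)\|_1/\Lambda\ge\alpha$, a contradiction. So $\alpha>0$, and $v$ is positive on the group. The cut therefore contains every vector supported on the group that is coordinatewise at most $\frac12(z(B)+z(B'))$.

If the boxes are disjoint, say $u_j<l'_j$, then the $j$th guard of the second kind of $B$ is such a vector. Otherwise $\emptyset\ne B\cap B'\subseteq B''$ for a forbidden box $B''$ of one of them. Then $z(B'')\le\max(z(B),z(B'))$ coordinatewise, so $\frac12z(B'')$ is such a vector. This proves (G).

**Step 6: The hard instances.** For $d\ge8$, use Layout II with
$$L=\lfloor\tfrac13\log_2k\rfloor,\qquad N=\lfloor k/(288\cdot2^L)\rfloor .$$
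For $4\le d\le7$, use Layout I with
$$L=\Big\lfloor\frac{\log_2k}{2\log_2\log_2k}\Big\rfloor,\qquad N=\lfloor k^{1/L}/864\rfloor .$$
In both cases $F\le864N$ and $1\le k/(Fb^{L-1})\le(1+1/N)^L\to1$. Let $G=MLb^{L-1}\le dk$ be the total number of switches. For large $k$,
$$Fb^{L-1}\le k\le(F+N/24)b^{L-1},\qquad G2^{-N}\le\tfrac14 .\tag{1}$$
The last inequality uses $N=\Omega(k^{2/3})$ and $d\le2^{\sqrt k}$ in the first case, and $N=\Omega(\log^2k)$ in the second.

For each target, list its negative point and its guards, repeating a guard to obtain 17 entries. Let $D_0$ choose a switch, a target number and an entry uniformly. Let $D$ draw from $D_0$ with probability $\epsilon/\epsilon_0$, and otherwise return the positive point $\Lambda e_1$.

In the YES experiment, the $G$ right-hand sides are independent uniform solvable vectors. In the NO experiment, they are independent uniform shifted vectors.

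*Every YES instance is labeled by a polytope.* Let $t_i^h$, for $i\le Fb^{L-1}$, be the points from Step 4 for group $h$. Concatenate $a(t_i^1),\dots,a(t_i^M)$ and pad with zeros to obtain $a_i\in\mathbb R^d$. The polytope
$$\{z:\langle a_i,z\rangle\ge9\text{ for all }i\}$$
belongs to $\mathcal P_k$, contains every guard and excludes every negative point. We take $f$ to be its indicator.

*Every NO instance is $\epsilon$-far.* Let $P\in\mathcal P_k$ have error $\eta$ under $D_0$. Call a target *intact* if $P$ classifies its whole list correctly. In some group and level, at most a $17\eta$ fraction of the $Tb^{L-1}$ targets are not intact. Put each of those in a class by itself.

Assign every intact target of this group and level to a cut of $P$ containing its negative point. By (G), targets assigned to the same cut do not clash, and in particular they belong to one switch. Applying (B2) to each switch gives
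$$k+17\eta Tb^{L-1}\ge(F+N/12)b^{L-1}.$$
By (1) and (B3), $\eta\ge1/(24\cdot17\cdot1200)>\epsilon_0$. The error under $D$ is thus at least $\epsilon$.

*The experiments are hard to distinguish.* Draw $m\le c_1\epsilon_0GN/\epsilon$ examples. The number that come from a given switch is binomial with mean at most $c_1N$. It exceeds $\delta N$ with probability at most $(ec_1/\delta)^{\delta N}\le2^{-N}$, for a small absolute constant $c_1$. By (1), with probability at least $3/4$ no switch is used more than $\delta N$ times.

The choices made in drawing the examples are independent of the right-hand sides. Condition on any such choices in which no switch is used more than $\delta N$ times. By (B3), the labeled sample is then a fixed function of at most $\delta N$ specified bits of each right-hand side. By Step 1, these bits have the same joint law in both experiments.

The acceptance probabilities of any algorithm therefore differ by at most $1/4$, whereas a tester needs a difference of at least $1/3$. Hence $m^*=\Omega(GN/\epsilon)=\Omega(MLk/\epsilon)$, which gives both bounds. ∎

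**Application to Testing versus Learning:** Combining Theorem 1 with the upper bound from learning gives the following.

**Corollary 2.** *For fixed $\epsilon\le10^{-6}$, large $k$ and $8\le d\le2^{\sqrt k}$, testing and learning $\mathcal P_k$ both have sample complexity $\Theta(dk\log k)$.*

## 4 Sublinear Tester in Low Dimension (PSE)

From now on $d\le3$. We use three standard facts.

(F1) *Uniform convergence* [11, 12]. Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$, and let $E$ be a fixed set. Since $\mathcal P_j$ has VC dimension $O(j)$, for $j\ge1$ we have
$$\mathbb E\sup_{P\in\mathcal P_j}|\hat\mu(P\cap E)-\mu(P\cap E)|=O(\sqrt{j/n}).$$
The same holds for a *Poisson sample of mean $n$*, whose size is Poisson with mean $n$, when counts are divided by $n$.

(F2) *Separators* [21]. From a planar graph on $v$ vertices, one can delete $O(v/\sqrt r)$ vertices so that every remaining component has at most $r$ vertices.

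(F3) *Visible facets.* Let $R$ be the convex hull of $v$ points, with facets taken relative to its affine hull $\operatorname{aff}R$. It has at most $2v$ facets, and their adjacency graph is planar. A point of $\operatorname{aff}R$ *sees* a facet if it violates that facet's inequality. The facets seen by a point of $\operatorname{aff}R\setminus R$ form a nonempty connected subgraph. (By polarity, they are the vertices of a polytope at which a linear function exceeds a given value. Each is joined by an increasing path to the face where that function is largest.)

We also need the following lemma, proved in Section 6.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $A_1,\dots,A_q$ be known disjoint sets. Let $\psi$ be a known function of finite labeled samples, with $0\le\psi(Z)\le|Z|$, and $\psi(Z)=0$ when $|Z|>m$, where $m\ge1$. Put*
$$g(u)=\sum_i\mathbb E\,\psi(Z\cap A_i),$$
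*where $Z$ is a Poisson sample of mean $un$. Suppose $\theta\ge2$ and $\theta m\ln\theta\le c_0\ln n$. Then a Poisson sample of mean $n$ suffices to estimate $g(\theta)$ to within $2n$, with probability at least $1-n^{-1/2}$.*

Fix $\epsilon\in(0,1)$ and a large absolute constant $C$. Set $s=\lceil C/\epsilon^2\rceil$, $\gamma=1/s$ and $\lambda=\epsilon/2$. Let $n$ be the least multiple of $s^5$ above $Cs^7k\sqrt{\ln\ln k/\ln k}$, and put
$$n'=n/s^3,\qquad t=s^2k,\qquad\theta=t/n,\qquad m=\lceil s^{10}\theta\rceil .$$

> **Peel, Separate, Extrapolate (PSE).**
>
> 1. *Peel.* Draw a sample $S$ of size $n$, and start with $K=\mathbb R^d$. While some cut contains no positive example of $S$ and at least $s^2$ examples still in $K$, remove that cut from $K$.
> 2. *Separate.* Draw $n'$ points from $S$ with replacement, and let $R$ be the convex hull of those in $K$. Apply (F2), with $r=s^4$, to the facet graph of $R$. Let $K'$ consist of the points of $K\cap\operatorname{aff}R$ that see no deleted facet. Each remaining component defines a *cell* $A_i$, consisting of the points of $K'$ that see one of its facets.
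> 3. *Extrapolate.* For a labeled sample $Z$, define
> $$\operatorname{cost}(Z)=\min\{\text{mistakes of }P\text{ on }Z+\lambda s^2j:\ j\ge0,\ P\in\mathcal P_j,\ P\supseteq R\}.$$
> With $Z$ a Poisson sample of mean $t$, and with $R$ and the cells held fixed, put
> $$\Phi=D(R\cap f^{-1}(0))+\frac1t\sum_i\mathbb E\operatorname{cost}(Z\cap A_i).$$
> Estimate $\Phi$ from a fresh Poisson sample of mean $n$. Use the empirical mass for the first term, and Lemma 3 with $\psi(Z)=\operatorname{cost}(Z)\mathbf 1\{|Z|\le m\}$ for the sum. Accept if the estimate is at most $\lambda+\epsilon^2/10$.

If $R$ is empty, then $K'$ is empty and there are no cells. The sample of mean $t$ only serves to define $\Phi$, and is never drawn.

**Theorem 4.** *For $d\le3$, fixed $\epsilon\in(0,1)$ and all large $k$, PSE is a tester using $O(n)$ examples. Hence*
$$m^*(d,k,\epsilon)=O_\epsilon\Big(k\sqrt{\frac{\log\log k}{\log k}}\Big).$$

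*Proof.* All implied constants in this proof are absolute. We take $k$ large enough that $\sqrt k\le n\le k$.

**Geometry of the cells.** Peeling uses at most $n/s^2$ cuts. The set $\operatorname{aff}R$ needs at most six cuts, and there are $O(n'/s^2)$ deleted facets. So $K'$ is a polytope with $O(\gamma k)$ cuts, and $R\subseteq K'$.

By (F3), the facets seen by a point of $K'\setminus R$ lie in exactly one remaining component. Thus the cells partition $K'\setminus R$, and each is relatively open in $K'$. The intersection of a cut with $K'$ is convex, hence connected. Therefore
$$\text{a cut disjoint from }R\text{ meets at most one cell.}\tag{2}$$

**Mass of the cells.** By (F1) and Markov's inequality, the following two statements hold together with probability at least $0.95$.

(a) The positive points outside $K$ have mass $O(\gamma)$.

(b) Every polytope $P\supseteq R$ with $O(n'/s^2)$ cuts satisfies $D(K\setminus P)=O(\gamma)$.

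For (a), note that $K\in\mathcal P_{n/s^2}$ contains all positive examples of $S$. For (b), condition on $S$ and apply (F1) to the $n'$ resampled points, with $E=K$. None of them lies in $K\setminus P$, so an $O(\gamma)$ fraction of $S$ lies there. Both $K$ and $K\cap P$ have $O(n/s^2)$ cuts, so (F1) applied to $S$ transfers this bound to $D$.

Assume (a) and (b). They show that the positive points outside $K'$ have mass $O(\gamma)$.

Call a cell *heavy* if its mass exceeds $s^6/n'=s^9/n$. There are fewer than $n'/s^6$ heavy cells, so their components contain at most $n'/s^2$ facets. These facets define a polytope that contains $R$ and excludes all heavy cells. By (b), the heavy cells have total mass $O(\gamma)$.

**Accuracy of the estimate.** Write $p_i=D(A_i)$. Taking $j=0$ shows that $\operatorname{cost}(Z)\le|Z|$. Hence replacing $\operatorname{cost}$ by $\psi$ changes $\Phi$ by at most
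$$\sum_ip_i\Pr[\operatorname{Poi}(tp_i)\ge m]\le O(\gamma)+\frac{ts^9}{nm}=O(\gamma).$$
Here we used Markov's inequality on the cells that are not heavy.

Next, $\theta\ge s^2$ and
$$\theta m\ln\theta\le2s^{10}\theta^2\ln\theta\le2C^{-2}\ln k\le c_0\ln n.$$
So Lemma 3 applies, and it contributes an error of at most $2n/t=O(\gamma)$. The estimate of the first term of $\Phi$ has variance at most $1/n$. With probability $1-o(1)$, the estimate of $\Phi$ is therefore accurate to $O(\gamma)$, and the Poisson sample has at most $2n$ examples. We may reject whenever it is larger.

**Polytopes are accepted.** Suppose $f=\mathbf 1_P$ with $P\in\mathcal P_k$. A cut of $P$ contains no positive example. When peeling stops, it therefore contains fewer than $s^2$ examples of $S$ that lie in $K$. Given $S$, it meets $R$ with probability at most $n's^2/n=\gamma$.

Let $P^\circ\supseteq R$ be defined by the cuts of $P$ that miss $R$. Assign each negative point in advance to one cut of $P$ containing it. The point can lie in $P^\circ$ only if that cut meets $R$. So $\mathbb E\operatorname{err}(P^\circ)\le\gamma$, and $\operatorname{err}(P^\circ)\le100\gamma$ with probability at least $0.99$.

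To bound the cost in $A_i$, use the cuts of $P^\circ$ that meet $A_i$. By (2), at most $k$ cuts are used over all cells. Hence
$$\Phi\le\operatorname{err}(P^\circ)+\lambda s^2k/t\le\lambda+100\gamma .$$
For large $C$, the estimate is at most $\lambda+\epsilon^2/10$, and PSE accepts.

**Far instances are rejected.** Suppose that PSE accepts, that (a) and (b) hold, and that the estimate is accurate. Then $\Phi\le\lambda+\epsilon^2/10+O(\gamma)$. We construct a member of $\mathcal P_k$ with error below $\epsilon$.

Let $Z$ be a Poisson sample of mean $t$. For $P\in\mathcal P_{3k}$, compare the mass that $P$ misclassifies in $K'\setminus R$ with $1/t$ times its number of mistakes on $Z\cap(K'\setminus R)$. Let $\Delta(Z)$ be the supremum of the absolute differences. By (F1), $\mathbb E\Delta(Z)=O(\gamma)$. So some outcome $Z$ satisfies
$$D(R\cap f^{-1}(0))+\frac1t\sum_i\operatorname{cost}(Z\cap A_i)+\Delta(Z)\le\lambda+\frac{\epsilon^2}{10}+O(\gamma).\tag{3}$$

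For this outcome, let $P_i$ attain $\operatorname{cost}(Z\cap A_i)$. We may assume that all its cuts meet $A_i$, since the others can be discarded. By (2), $P_i$ contains every other cell. Thus $P=K'\cap\bigcap_iP_i$ contains $R$ and agrees with $P_i$ on $A_i$.

Each cut of a $P_i$ contributes $\lambda/k$ to the left side of (3). The number $J$ of cuts of $P$ therefore satisfies
$$J\le k\big(1+\epsilon/5+O(\gamma/\epsilon)\big)\le3k .$$
By (3) and the definition of $\Delta$, the error of $P$ inside $K'$ is at most $\lambda+\epsilon^2/10+O(\gamma)$. Its error outside $K'$ is $O(\gamma)$.

If $J>k$, assign each point outside $P$ to one cut containing it, and drop the $J-k$ cuts of least assigned mass. This adds at most $(J-k)/J$ to the error. We obtain a member of $\mathcal P_k$ with error at most
$$\frac\epsilon2+\frac{\epsilon^2}{10}+\frac\epsilon5+O(\gamma/\epsilon)<\epsilon$$
for large $C$. So the instance is not $\epsilon$-far.

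In each case the failure probability is at most $0.06+o(1)$. ∎

**Remarks on the Dimension Threshold:** Fix $d\ge2$ and $\epsilon\le10^{-6}$. Theorems 1 and 4 show that $\mathcal P_k$ can be tested with $o(k)$ examples if and only if $d\le3$. In dimension three the facets interact along a planar graph, which has small separators. In dimension four, Layout I makes them interact along an expanding system of equations.

## 5 Discussion

Testing polytopes is strictly cheaper than learning them in dimensions two and three. From dimension eight on, it is as expensive as learning whenever $k\ge\log_2^2d$.

Some gaps remain. In dimensions four to seven we lose a factor $\log\log k$, because Layout I needs a base of at least logarithmic size. We do not know whether this loss is necessary. In dimensions two and three, the exact rate lies between the $\Omega(k/\log k)$ bound of [3] and Theorem 4. We have not treated $k<\log_2^2d$, nor tried to optimize the running time of PSE or its dependence on $\epsilon$.

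## 6 Supplement: Extrapolating to a Larger Sample

*Proof of Lemma 3.* Let $x_i=nD(A_i)$, so that $\sum_ix_i\le n$, and ignore sets of mass zero. Let $\psi_{ij}\in[0,j]$ be the mean of $\psi$ on $j$ independent examples conditioned to lie in $A_i$. Then $g=\sum_ig_i$, where
$$g_i(u)=e^{-ux_i}\sum_{j=1}^m\psi_{ij}\frac{(ux_i)^j}{j!}.$$
This formula defines an entire function. For $\operatorname{Re}u>0$,
$$|g_i(u)|\le|u|x_i\,e^{-x_i\operatorname{Re}u}\sum_{j=0}^{m-1}\frac{(|u|x_i)^j}{j!}\le x_i|u|\Big(\frac{|u|}{\operatorname{Re}u}\Big)^{m-1}.$$

**Approximation.** Substitute $u(z)=(1+z)/(1-z)$, and write $g(u(z))=\sum_aG_az^a$ for $|z|<1$. On the circle $|z|=\varrho:=\theta/(\theta+1)$, both $|u|$ and
$$\frac{|u|}{\operatorname{Re}u}=\frac{|1-z^2|}{1-\varrho^2}$$
are at most $(1+\varrho)/(1-\varrho)=2\theta+1$. Cauchy's estimate gives $|G_a|\le n(2\theta+1)^m\varrho^{-a}$.

The point $z_0=(\theta-1)/(\theta+1)$ satisfies $u(z_0)=\theta$ and $z_0/\varrho=1-1/\theta$. With $\ell=\lceil\theta(m+1)\ln(2\theta+1)\rceil$, we get
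$$\Big|g(\theta)-\sum_{a<\ell}G_az_0^a\Big|\le n(2\theta+1)^m\,\theta e^{-\ell/\theta}\le n.\tag{4}$$

**Estimation.** Let $Z_i$ be the part of the observed Poisson sample in $A_i$. These parts are independent. Treating repeated examples as distinct, put
$$\hat g_i(u)=\sum_{V\subseteq Z_i}u^{|V|}(1-u)^{|Z_i|-|V|}\psi(V).$$
Summing over the Poisson distribution of $|Z_i|$ shows that $\mathbb E\hat g_i(u)=g_i(u)$ for every complex $u$.

Let $\xi_i$ be the sum of the terms of degree less than $\ell$ in the Taylor series of $\hat g_i(u(z))$ at $0$, evaluated at $z_0$. Our estimator is $\sum_i\xi_i$.

On $|z|=1/2$ we have $|u|\le3$ and $|1-u|\le2$, so $|\hat g_i(u(z))|\le m5^{|Z_i|}$. This bound is integrable. Cauchy's formula and Fubini's theorem therefore give
$$\mathbb E\sum_i\xi_i=\sum_{a<\ell}G_az_0^a .$$

Since $1-u(z)=-2z/(1-z)$, and $\psi(V)=0$ for $|V|>m$, we have $\xi_i=0$ whenever $|Z_i|\ge m+\ell$. We also have $\xi_i=0$ when $Z_i$ is empty. In all other cases, Cauchy's estimate on $|z|=1/2$ gives
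$$|\xi_i|\le m\,5^{m+\ell}2^\ell\le n^{1/4},$$
where the last inequality holds if $c_0$ is small enough. Hence
$$\operatorname{Var}\Big(\sum_i\xi_i\Big)\le n^{1/2}\sum_i\Pr[Z_i\ne\emptyset]\le n^{3/2}.$$
By Chebyshev's inequality, the estimator is within $n$ of its mean with probability at least $1-n^{-1/2}$. Together with (4), this proves the lemma. ∎

## References

[1] M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. *FOCS*, 2012.

[2] E. Ben-Sasson, P. Harsha and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.

[3] E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021. arXiv:2012.03923.

[4] A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

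[6] A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.

[7] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.*, 2014.

[8] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[9] M. Csikós, N. H. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

[10] A. De, E. Mossel and J. Neeman. Is your function low dimensional? *COLT*, 2019.

[11] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[12] D. Dobkin and D. Gunopulos. Concept learning with geometric hypotheses. *COLT*, 1995.

[13] B. Efron and R. Thisted. Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika*, 1976.

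[14] R. Ferreira Pinto Jr. and N. Harms. Distribution testing under the parity trace. arXiv:2304.01374, 2023.

[15] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. *STOC*, 2025.

[16] R. Gallager. Low-density parity-check codes. *IRE Trans. Inform. Theory*, 1962.

[17] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[18] O. Goldreich and D. Ron. On sample-based testers. *ACM Trans. Comput. Theory*, 2016.

[19] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[20] A. Kupavskii, N. H. Mustafa and J. Pach. New lower bounds for $\epsilon$-nets. *SoCG*, 2016.

[21] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

[22] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.

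[23] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[24] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.

[25] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.
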